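# Does the MLE exist after the logistic lasso? A phase transition for separation on the selected support

Claude

*Autonomous unpublished manuscript*

**Abstract.** After selecting variables with the logistic lasso, one often refits the unpenalized maximum likelihood estimator (MLE) on them. This estimator exists only if the selected variables do not separate the two classes. Cover, and Candès and Sur, located the separation threshold for variables fixed in advance, but the lasso uses the labels to choose its variables.

We give an exact asymptotic criterion for the existence of the refitted MLE. It holds for Gaussian designs with $N$ observations and $d\sim\delta N$ variables, for sparse or dense signals, and for any penalty of order $\sqrt N$.

We then specialize to sparse signals, for which selection lowers the Candès–Sur threshold. For large $\delta$, the critical model size under the global null is $N\log\log\delta/\log\delta$. In this regime a stronger signal *delays* separation, whereas it hastens separation when the variables are fixed in advance.

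## 1 Introduction

The lasso shrinks the coefficients it selects. A usual remedy is to maximize the unpenalized likelihood over the selected variables. This refitted MLE is the endpoint of the relaxed lasso [11] and a building block of post-selection inference in generalized linear models [4]. In the SIGLE procedure of Duchemin and De Castro [8], it is the statistic on which inference in the selected model rests.

In logistic regression the MLE may fail to exist. For $s$ Gaussian variables fixed in advance, it exists when $s/N$ is below an explicit threshold. The threshold equals $1/2$ without signal [7] and decreases as the signal grows [5]. Duchemin and De Castro point out that this result concerns the unconditional law of the responses. Under the law conditional on selection, they prove existence for fixed $s$, subject to conditions on the conditional moments.

This raises the question studied here: *how many variables can the logistic lasso select before the MLE on its own support ceases to exist?*

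The selected columns are neither independent nor Gaussian, and they were chosen to fit the labels. We show that their span is nevertheless close in law to a simple object: at most three explicit directions, plus a uniformly random subspace orthogonal to the lasso residual. The answer then follows from conic geometry.

### 1.1 The refitted MLE in sparse logistic regression

Let $\mathbf X\in\mathbb R^{N\times d}$ have rows $\mathbf x_i$. Given $\mathbf X$, the responses $y_i$ are independent Bernoulli variables with means $\sigma(\langle\mathbf x_i,\vartheta^*\rangle)$, where $\sigma(t)=1/(1+\exp(-t))$. Put $A=\mathrm{Diag}(2Y-1)\mathbf X$ and $\ell(u)=\log(1+\exp(-u))$. The logistic lasso is
$$\hat\vartheta^\lambda\in\arg\min_\theta\ \sum_{i=1}^N\ell((A\theta)_i)+\lambda\|\theta\|_1. \tag{1}$$
Its support is denoted by $\widehat M$, and $E_M=\{Y:\widehat M(Y)=M\}$ is the selection event.

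As in [8], let $\Xi(\theta)=\mathbf X_M^\top\sigma(\mathbf X_M\theta)$ and $\Psi=\Xi^{-1}$. The refitted MLE is $\Psi(\mathbf X_M^\top Y)$ at $M=\widehat M$. It is defined on the event
$$\mathcal E_N=\{\mathbf X_{\widehat M}^\top Y\in\mathrm{Im}(\Xi)\}.$$

**Assumption 1.** The entries of $\mathbf X$ are i.i.d. $\mathcal N(0,1)$, with $d/N\to\delta\in(0,\infty)$ and $\lambda/\sqrt N\to\Lambda\in(0,\infty)$. The signal is $\vartheta^*=\rho\mathbf e$ for a fixed $\rho\ge0$.

- If $\rho>0$, then $\mathbf e$ is a deterministic unit vector, and the empirical law of $(\sqrt N\mathbf e_j)_{j\le d}$ converges weakly to the law of a random variable $B$.
- If $\rho=0$, we set $\mathbf e=0$ and $B=0$.

Fatou's lemma gives $\delta\,\mathbb EB^2\le1$. We call the signal *sparse* if $B=0$. This covers the global null and every $\vartheta^*$ with $o(N)$ nonzero entries.

### 1.2 A geometric characterization of existence

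By the theorem of Albert and Anderson [1], the MLE on a set $M$ exists if and only if
$$\mathrm{Im}(A_M)\cap\mathbb R_+^N=\{0\}. \tag{2}$$
Let $V$ have density $2\varphi(v)\sigma(\rho v)$ if $\rho>0$, and let $V=0$ if $\rho=0$. Then
$$A=\mathbf v\mathbf e^\top+G(I-\mathbf e\mathbf e^\top),$$
where $\mathbf v$ has i.i.d. entries distributed as $V$ and $G$ is an independent standard Gaussian matrix.

Suppose $M$ is deterministic, contains the support of $\vartheta^*$, and satisfies $|M|/N\to\kappa$. Candès and Sur [5] show that (2) holds with probability tending to one if $\kappa<h_{\rm MLE}(\rho)$, and to zero if $\kappa>h_{\rm MLE}(\rho)$, where
$$h_{\rm MLE}(\rho)=\min_{t\in\mathbb R}\mathbb E(tV+Z)_-^2,\qquad Z\sim\mathcal N(0,1)\text{ independent of }V.$$

### 1.3 Related works

- **Separation.** Our reduction to conic geometry follows [5] and uses the kinematic formula of [2]. Xu, Ohzeki and Kabashima [16] study the best subset of a given size by the replica method. Liang and Sur [9] analyze the $\ell_1$ maximum-margin classifier, which corresponds to a vanishing penalty.
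- **Asymptotics of the lasso.** Fixed-point equations for regularized logistic regression are due to Salehi, Abbasi and Hassibi [13]. Our system (4) is of that type, and we do not claim it as new. Ota [12] studies selective inference for the linear lasso in proportional dimensions, where separation does not arise.
- **Conditioning on a solution.** We use the change of variables through the KKT conditions of Zhou [17] and Tian Harris et al. [15]. Kac–Rice bounds for smooth empirical risks were developed in [3, 10]. Celentano and Montanari [6] analyze a second regression by conditioning on a first one. Our parametrization (8) is that of Gordon's auxiliary problem [14].

To our knowledge, no sharp separation threshold was known for a support selected by the lasso.

| Support | Global null | With signal |
|---|---|---|
| Fixed in advance | Cover [7] | Candès and Sur [5] |
| Selected by the logistic lasso | This paper | This paper |

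*Table 1: Sharp thresholds for the existence of the logistic MLE.*

### 1.4 Contributions and organization of the paper

**For an arbitrary signal.**

1. We give a criterion that decides whether $\mathbb P(\mathcal E_N)$ tends to one or to zero (Theorem 1). It also holds conditionally on the selection event (Corollary 1).

**For a sparse signal.**

2. We show that selection lowers the Candès–Sur threshold (Theorem 2).
3. We locate the transition for large $d/N$ and show that its dependence on the signal is reversed (Theorem 3).

**Outline.** Section 2 states the results. Section 3 describes the design given the lasso solution and deduces Theorem 1. The remaining proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm of a matrix, and $x_\pm=\max(\pm x,0)$. The map $\mathrm{clip}_\Lambda$ is the projection onto $[-\Lambda,\Lambda]$. Standard Gaussian densities are denoted by $\varphi$. The variables $Z,Z',H$ are standard Gaussian, and $V,B,Z,Z',H$ are independent. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

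## 2 The phase transition

### 2.1 Preliminaries

Limits of coefficient vectors live in the Hilbert space of pairs $w=(f(B,H),x)$, with $x\in\mathbb R$ and
$$\langle w,w'\rangle=\delta\,\mathbb E[ff']+xx'.$$
The second component carries the part of the signal located on $o(N)$ large coordinates. Set $\mathsf h=(H,0)$. Set $\mathsf e=(B,\sqrt{1-\delta\mathbb EB^2})$ if $\rho>0$, and $\mathsf e=0$ otherwise.

Take $m,\nu\in\mathbb R$ and $\alpha,\tau,\gamma,k>0$, with $m=\nu=0$ if $\rho=0$. Define $U$ and $R$ implicitly, and the other quantities explicitly, by
$$\begin{gathered}U=mV+\alpha Z+\gamma R,\qquad R=\sigma(-U),\\ \mathsf z=(\mathrm{clip}_\Lambda(\nu B+\tau H),0),\qquad \Theta=(\nu\mathsf e+\tau\mathsf h-\mathsf z)/k,\\ \mathsf S=\{|\nu B+\tau H|>\Lambda\},\qquad\kappa=\delta\,\mathbb P(\mathsf S).\end{gathered}\tag{3}$$
They describe the margins, residuals, scores, coefficients, support and model size of the lasso. The parameters must solve
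$$\begin{gathered}m=\langle\Theta,\mathsf e\rangle,\qquad m^2+\alpha^2=\|\Theta\|^2,\qquad\gamma k=\kappa,\\ \tau^2=\mathbb ER^2,\qquad\mathbb E[RV]=\nu-km,\qquad\mathbb E[RZ]=-k\alpha.\end{gathered}\tag{4}$$
Let $w_{\mathsf S}$ be $w$ with its first component multiplied by $\mathbf 1_{\mathsf S}$. Put
$$\mathsf o=(\Theta-m\mathsf e)/\alpha,\qquad\bar R=R/\tau,\qquad\mathcal T=\mathrm{span}(\mathsf e_{\mathsf S},\Theta,\mathsf h_{\mathsf S}).$$

**Proposition 1.** *Under Assumption 1, system (4) has a unique solution, and $0<\kappa<1$. If $\rho>0$, then $\nu\ne0$ and $\dim\mathcal T=3$. If $\rho=0$, then $\dim\mathcal T=2$.*

### 2.2 A criterion for an arbitrary signal

For $w\in\mathcal T$, let
$$F_w=\langle w,\mathsf e\rangle V+\langle w,\mathsf o\rangle Z+\langle w,\mathsf h\rangle\bar R+\big(1+\|w\|^2-\langle w,\mathsf e\rangle^2-\langle w,\mathsf o\rangle^2\big)^{1/2}Z'.$$
The post-selection counterpart of $h_{\rm MLE}$ is
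$$h_{\rm PS}=\sup_{\mu\in\mathbb R}\ \min_{w\in\mathcal T}\ \Big\{\mathbb E(\mu R-F_w)_+^2-\mu^2\tau^2\Big\}.\tag{5}$$
Both $\kappa$ and $h_{\rm PS}$ are determined by $\delta,\Lambda,\rho$ and the law of $B$.

**Theorem 1.** *Under Assumption 1, $|\widehat M|/N\to\kappa$ in probability, and*
$$\kappa<h_{\rm PS}\ \Longrightarrow\ \mathbb P(\mathcal E_N)\to1,\qquad\qquad\kappa>h_{\rm PS}\ \Longrightarrow\ \mathbb P(\mathcal E_N)\to0.$$

Selection enters (5) in two ways. The term $\langle w,\mathsf h\rangle\bar R$ reflects the correlation of the selected columns with the residual, which helps separation. The multiplier $\mu$ reflects the orthogonality of all remaining directions to this positive residual, which hinders it.

**Corollary 1.** *The conditional probability $\mathbb P(\mathbf X_M^\top Y\in\mathrm{Im}(\Xi)\mid\mathbf X,\,Y\in E_M)$, evaluated at $M=\widehat M$, tends in probability to $1$ if $\kappa<h_{\rm PS}$ and to $0$ if $\kappa>h_{\rm PS}$.*

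*Proof.* This variable takes values in $[0,1]$ and has mean $\mathbb P(\mathcal E_N)$. ∎

Above the threshold, the SIGLE statistic for the selected model is therefore undefined on almost all of the selection event.

### 2.3 The case of a sparse signal

**Theorem 2.** *Suppose that the signal is sparse. If $\kappa\,\mathbb E[H^2\mid\mathsf S]>h_{\rm MLE}(\rho)$, then $h_{\rm PS}<h_{\rm MLE}(\rho)$. In particular, $\mathbb P(\mathcal E_N)\to0$ whenever $\kappa\ge h_{\rm MLE}(\rho)$, including at equality.*

The next result measures the loss when there are many more variables than observations. With $L=\log\delta$, set
$$\kappa_\star=\begin{cases}\dfrac{\log L}{L}&\text{if }\rho=0,\\[3mm]8\rho^2\,\mathbb E[\sigma'(\rho Z)]\ \dfrac{(\log L)^2}{L\,(\log\log L)^2}&\text{if }\rho>0.\end{cases}$$

**Theorem 3.** *Suppose that the signal is sparse, and fix $\rho\ge0$ and $\epsilon\in(0,1)$. There is $\delta_0$ such that, for all $\delta\ge\delta_0$ and all $\Lambda>0$,*
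$$\kappa\le(1-\epsilon)\kappa_\star\ \Longrightarrow\ \mathbb P(\mathcal E_N)\to1,\qquad\qquad\kappa\ge(1+\epsilon)\kappa_\star\ \Longrightarrow\ \mathbb P(\mathcal E_N)\to0.$$
*As $\Lambda$ varies, $\kappa$ takes every value in an interval $(0,c_\rho)$ that does not depend on $\delta$. Hence both phases occur.*

### 2.4 Discussion

**Comparison with a union bound.** Under the null, Cover's formula and a union bound over supports give existence up to $\kappa\approx\log2/\log\delta$. The true threshold for the lasso is larger by a factor of order $\log\log\delta$.

**The role of the signal.** The constant $\rho^2\mathbb E\sigma'(\rho Z)=\rho\,\mathbb E[Z\sigma(\rho Z)]$ increases with $\rho$, and any $\rho>0$ gives a threshold of larger order than the null. Thus, for $\rho_1<\rho_2$ and $\delta$ large, there are model sizes at which the refitted MLE exists under $\rho_2$ and not under $\rho_1$.

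Informally, the residuals under the null are almost constant, so the selected columns push every observation toward its own label. With a signal, the residuals nearly vanish on well-classified observations. Those observations must be protected by the signal direction, which in turn harms the misclassified ones.

**What is not proved.** Theorem 1 leaves out the case $\kappa=h_{\rm PS}$. We do not show that, for fixed $\delta$, the sign of $\kappa-h_{\rm PS}$ changes only once as $\Lambda$ varies. Theorem 3 lets $N\to\infty$ before $\delta\to\infty$, and its iterated logarithms make it a qualitative guide only. At a given $\delta$, one should use (5).

## 3 The design conditional on the lasso solution

### 3.1 States

Let $\mathbf b\sim\mathcal N(0,N^{-40}I_d)$ be independent of the data, and consider
$$\min_\theta\ \sum_i\ell((A\theta)_i)+\lambda\|\theta\|_1-\langle\mathbf b,\theta\rangle.\tag{6}$$
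Let $\Gamma=\{(\theta,\xi):\xi\in\lambda\partial\|\theta\|_1\}$. For $(\theta,\xi)\in\Gamma$, write
$$\mathbf v=A\mathbf e,\qquad u=A\theta,\qquad r=\sigma(-u),\qquad\zeta=A^\top r.$$
The KKT conditions of (6) read $\mathbf b=\xi-\zeta$.

We call $\omega=(\mathbf v,\theta,\xi,u,\zeta)$ a *state*. Its support is $M=\mathrm{supp}(\theta)$, of size $s$. We attach to it
$$\begin{gathered}m=\langle\theta,\mathbf e\rangle,\qquad\alpha=|\theta-m\mathbf e|,\qquad\mathbf o=(\theta-m\mathbf e)/\alpha,\\ \beta=|r|=\tau\sqrt N,\qquad\bar r=r/\beta,\qquad x=\langle\zeta,\mathbf o\rangle/\beta=\langle\bar r,u-m\mathbf v\rangle/\alpha.\end{gathered}$$
Let $a,a'>0$ solve $a-a'=x$ and $aa'=s$, and set
$$\gamma=a\alpha/\beta,\qquad k=a'\beta/(N\alpha),\qquad\nu=\langle\xi/N+k\theta,\mathbf e\rangle.\tag{7}$$
Finally, define $\mathbf g\in\mathbb R^N$ and $\mathbf h\in\mathbb R^d$ by
$$u=m\mathbf v+\alpha\mathbf g+\gamma r,\qquad\xi+Nk\theta=N\nu\mathbf e+\beta\mathbf h.\tag{8}$$
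A state is *regular* if
$$\alpha,\beta\ge c_0,\qquad|\mathbf v|,|x|,\|\theta\|_1\le C_0\sqrt N,\qquad|u|\le C_0^2N,\qquad\sum_i\ell(u_i)\le N\log2,\qquad|\xi-\zeta|\le N^{-19}.$$

**Lemma 1.** *For suitable $c_0,C_0$, the following holds with probability tending to one. We have $\|A\|\le C_0\sqrt N$, problem (6) has a unique solution, its support is $\widehat M$, and its state $\hat\omega$ is regular.*

### 3.2 A Gaussian model for the design

Let $Q$ be the projection onto $\mathrm{span}(\mathbf e,\mathbf o)$, and let $\mathbf h'=a\mathbf o+(I-Q)\zeta/\beta$. Denote by $\mathbb Q_\omega$ the law of
$$A=\mathbf v\mathbf e^\top+\mathbf g\mathbf o^\top+\bar r\,\mathbf h'^\top+(I-\bar r\bar r^\top)G(I-Q),\tag{9}$$
where $G$ is standard Gaussian. The true conditional law of $A$ is $\mathbb Q_\omega$ tilted by a Jacobian. We show that exponentially rare events remain rare under the tilt.

To measure how Gaussian $\mathbf g$ and $\mathbf h$ look, let $\Delta(\omega)$ be the sum of:

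- the bounded Lipschitz distance between the empirical law of $(\mathbf v_i,\mathbf g_i)$ and the law of $(V,Z)$;
- the same distance between the empirical law of $(\sqrt N\mathbf e_j,\mathbf h_j)$ and the law of $(B,H)$;
- the absolute values of $|\mathbf v|^2/N-\mathbb EV^2$, $|\mathbf g|^2/N-1$ and $|\mathbf h|^2/d-1$.

**Proposition 2.** *There is a measure $\mathfrak m$ on regular states with the following properties.*

*(i) For every Borel set $\mathcal B$ of pairs $(\omega,A)$,*
$$\mathbb P\big((\hat\omega,A)\in\mathcal B,\ \hat\omega\text{ regular},\ \|A\|\le C_0\sqrt N\big)\le N^C\int\mathbb Q_\omega\big((\omega,A)\in\mathcal B\big)^{1/2}\,\mathfrak m(d\omega).$$

*(ii) Its mass is at most $N^C$. For each $\epsilon>0$ and $N$ large, $\mathfrak m(\Delta>\epsilon)\le\exp(-c_\epsilon N)$.*

The next two statements concern a deterministic sequence of regular states with $\Delta\to0$, possibly indexed by a subsequence of $N$.

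**Proposition 3.** *The parameters $(m,\nu,\alpha,\tau,\gamma,k)$ converge to the solution of (4), and $s/N\to\kappa$. The Gram matrix of $(\mathbf e,\theta,\mathbf h/\sqrt N,\mathbf e_M,\mathbf h_M/\sqrt N)$ converges to that of $(\mathsf e,\Theta,\mathsf h,\mathsf e_{\mathsf S},\mathsf h_{\mathsf S})$.*

Here $\mathbf e_M$ and $\mathbf h_M$ are padded with zeros outside $M$.

**Proposition 4.** *There is $c>0$ such that, for $N$ large, the $\mathbb Q_\omega$-probability of (2) is at least $1-\exp(-cN)$ if $\kappa<h_{\rm PS}$, and at most $\exp(-cN)$ if $\kappa>h_{\rm PS}$.*

### 3.3 Proof of Theorem 1

Lemma 1 and Proposition 2 give $\Delta(\hat\omega)\to0$ in probability. Proposition 3 then gives $|\widehat M|/N\to\kappa$.

Assume $\kappa\ne h_{\rm PS}$, and let $\mathcal B$ be the event that (2) contradicts the announced conclusion. There are $\epsilon,c>0$ such that, for $N$ large, $\mathbb Q_\omega(\mathcal B)\le\exp(-cN)$ for every regular state with $\Delta\le\epsilon$. Otherwise, one could extract a sequence contradicting Proposition 4.

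Lemma 1 and Proposition 2 now yield
$$\mathbb P(\mathcal B)\le o(1)+N^C\big(\exp(-cN/2)+\exp(-c_\epsilon N)\big)\to0.\qquad∎$$

## Appendix A: Proofs

**Guidelines for the Appendix.**

- Section A.1 treats system (4).
- Sections A.2 to A.5 prove the statements of Section 3.
- Sections A.6 and A.7 study formula (5) for sparse signals.

### A.1 Proof of Proposition 1

Existence is obtained in Section A.4. Consider any solution, and let $D=R(1-R)$. Gaussian integration by parts in $H$ and $Z$, together with (4), gives
$$\langle\mathsf h,\Theta\rangle=\gamma\tau,\qquad k=\mathbb E\frac D{1+\gamma D},\qquad\kappa=\mathbb E\frac{\gamma D}{1+\gamma D}\in(0,1).\tag{10}$$
Expanding both sides shows that
$$\mathbb E[RU]=\langle\mathsf z,\Theta\rangle>0,\tag{11}$$
where positivity holds because the first components of $\mathsf z$ and $\Theta$ have the same sign on $\mathsf S$.

**Uniqueness.** Mark a second solution with tildes. Then
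$$\mathbb E[R\tilde U]=\tilde m(\nu-km)-k\alpha\tilde\alpha+\tilde\gamma\,\mathbb E[R\tilde R],\qquad\langle\mathsf z,\tilde\Theta\rangle=\nu\tilde m+\tilde\gamma\tau\tilde\tau-k\langle\Theta,\tilde\Theta\rangle.$$
The Cauchy–Schwarz inequality gives $\mathbb E[R\tilde R]\le\tau\tilde\tau$ and $\langle\Theta,\tilde\Theta\rangle\le m\tilde m+\alpha\tilde\alpha$. Hence $\mathbb E[R\tilde U]\le\langle\mathsf z,\tilde\Theta\rangle$, and the same holds with the two solutions exchanged. By (11) and the monotonicity of the subdifferential of $\Lambda|\cdot|$,
$$\mathbb E[(R-\tilde R)(U-\tilde U)]\ge\langle\mathsf z-\tilde{\mathsf z},\Theta-\tilde\Theta\rangle\ge0.$$
Since $R$ is a strictly decreasing function of $U$, we get $U=\tilde U$.

It follows that $(m-\tilde m)V+(\alpha-\tilde\alpha)Z=(\tilde\gamma-\gamma)R$ is bounded. So $m$, $\alpha$ and $\gamma$ agree. The second line of (4) then determines $\tau$, $k$ and $\nu$.

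**Nondegeneracy.** Suppose $\rho>0$ and $\nu=0$. Then $\Theta$ is an odd function of $H$, so $m=0$. Thus $R$ is independent of $V$, and $0=\nu-km=\mathbb ER\,\mathbb EV>0$, a contradiction.

Finally, $\mathcal T=\mathrm{span}(\mathsf e_{\mathsf S},\mathsf z_{\mathsf S},\mathsf h_{\mathsf S})$. In a vanishing linear combination, letting $H\to\pm\infty$ shows that the coefficients of $\mathsf h_{\mathsf S}$ and $\mathsf z_{\mathsf S}$ are zero. Also $\mathsf e_{\mathsf S}\neq0$ when $\rho>0$. ∎

### A.2 Proof of Lemma 1

We work on the event $\{\|A\|\le C_0\sqrt N,\ |\mathbf b|\le N^{-19}\}$, whose probability tends to one. Minimizers of (6) then exist, and comparison with $\theta=0$ gives
$$\sum_i\ell(u_i)+\tfrac\lambda2\|\theta\|_1\le N\log2.$$
By the area formula recalled in Section A.3, almost every $\mathbf b$ has at most countably many minimizers. They form a convex set, so the minimizer is unique.

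**First step: the support is unchanged.** Let $r^{\mathbf b,j}$ be the residual of (6) with column $j$ removed, and let $t_j^{\mathbf b}=A_j^\top r^{\mathbf b,j}+\mathbf b_j$. By the KKT conditions, $j$ belongs to the support of every minimizer if $|t_j^{\mathbf b}|>\lambda$, and of none if $|t_j^{\mathbf b}|<\lambda$.

Subtract the KKT conditions of the reduced problems at $\mathbf b$ and at $0$, and take the inner product with the difference of their solutions. Since $\sigma$ is $1/4$-Lipschitz,
$$4|r^{\mathbf b,j}-r^{0,j}|^2\le C\sqrt N\,|\mathbf b|.$$
Hence $|t_j^{\mathbf b}-t_j^0|\le N^{-8}$ for $N$ large.

Suppose $\big||t_j^0|-\lambda\big|\le N^{-8}$. Then $|r^{0,j}|\ge c$, so its largest coordinate, say the $i$-th, is at least $cN^{-1/2}$. The vector $r^{0,j}$ depends only on the other columns of $A$.

Given all other entries of $A$, the entry $A_{ij}$ has density proportional to $\varphi(t)\sigma(\vartheta_j^*t+t_0)$ for some $t_0$. This density is bounded uniformly in $t_0$, because $|(\log\sigma)'|\le1$. The event above therefore has probability at most $CN^{-15/2}$. A union bound over $j$ shows that (1) and (6) have the same support with probability tending to one.

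**Second step: $\alpha$ and $\beta$ are bounded below.** Let $r_t=\sigma(-t\mathbf v)$ for $t\in\mathbb R$. With probability tending to one, $|r_t|\ge c\sqrt N$ for all $t$, since either $\mathbf v=0$ or each sign occurs in a positive fraction of its entries. The curve $t\mapsto r_t$ has monotone coordinates, so its length is at most $N$ and it has a $1$-net of size at most $N+2$.

Fix $\mathbf v$ and a point of the net. Then
$$A^\top r_t=\big(G^\top r_t+\langle\mathbf v,r_t\rangle\mathbf e\big)-\langle G\mathbf e,r_t\rangle\mathbf e.$$
The bracket has independent Gaussian entries with standard deviation at least $c\sqrt N$. With probability $1-\exp(-cN)$, at least $cN$ of them exceed $2\lambda$ in absolute value. The last term has norm at most $N^{3/4}$, except with probability $2\exp(-\sqrt N/2)$. A union bound gives
$$\inf_t\ \mathrm{dist}\big(A^\top r_t,[-\lambda,\lambda]^d\big)\ge cN.$$
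On the other hand, $A^\top r+\mathbf b$ lies in this cube, and $|A^\top(r-r_m)|\le\|A\|^2\alpha/4$. Hence $\alpha\ge c$.

In particular $\theta\ne0$, so some $|\xi_j|$ equals $\lambda$, and $\beta\ge\lambda/(2\|A\|)\ge c$. The other regularity conditions follow from the bounds on $\|A\|$ and $\|\theta\|_1$. ∎

### A.3 Proof of Proposition 2

On regular states, (7) and (8) give
$$c/N\le\gamma\le CN,\qquad c/N^2\le k\le C,\qquad|\nu|\le C\sqrt N,\qquad|\mathbf g|,|\mathbf h|\le CN.$$
Write $D_i=r_i(1-r_i)$ and $\mathbf D=\mathrm{Diag}(D_i)$.

**First step: change of variables.** Up to lower-dimensional pieces, $\Gamma$ is a finite union of cells indexed by signed supports. Each cell has coordinates $(\theta_M,\xi_{-M})$ and carries Lebesgue measure.

For fixed $A$, the map $(\theta,\xi)\mapsto\xi-\zeta$ has a block triangular differential, with determinant $\det(A_M^\top\mathbf DA_M)$. Let $f_{\mathbf b}$ be the density of $\mathbf b$. By the area formula, the probability in (i) is at most
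$$\int_\Gamma\mathbb E\Big[\mathbf 1\{(\omega,A)\in\mathcal B,\ \omega\text{ regular},\ \|A\|\le C_0\sqrt N\}\,f_{\mathbf b}(\xi-\zeta)\det(A_M^\top\mathbf DA_M)\Big]\,d(\theta,\xi).\tag{12}$$
Inside this integral, $\theta$ is deterministic, and ordinary Gaussian conditioning applies:

- given $\mathbf v$, we have $u\sim\mathcal N(m\mathbf v,\alpha^2I)$;
- given $(\mathbf v,u)$, the vector $Q\zeta$ is determined, and $(I-Q)\zeta\sim\mathcal N(0,\beta^2(I-Q))$;
- given $(\mathbf v,u,\zeta)$, the matrix $A$ has law $\mathbb Q_\omega$, since $(u-m\mathbf v)/\alpha=\mathbf g+a\bar r$.

Put $J=s!\,\gamma^{-s}\prod_i(1+\gamma D_i)$, and define on regular states
$$\mathfrak m(d\omega)=J\,f_{\mathbf b}(\xi-\zeta)\,\mathbb P(d\mathbf v,du,d\zeta\mid\theta)\,d(\theta,\xi).$$

**Second step: the Jacobian.** In (9), $A-G$ has rank at most three. Let $n=(s-3)_+$. On $\{\|A\|\le C_0\sqrt N\}$, interlacing of singular values and the Cauchy–Binet formula give
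$$\det(A_M^\top\mathbf DA_M)\le N^C\sum_{\substack{I\subseteq[N],\ I'\subseteq M\\|I|=|I'|=n}}\det(G_{I,I'})^2\prod_{i\in I}D_i.$$
Each squared minor is a product of independent $\chi^2_1,\dots,\chi^2_n$ variables, so its $L^2$ norm is at most $(n+2)\,n!$. Moreover,
$$\binom sn n!\le s!,\qquad\sum_{|I|=n}\prod_{i\in I}D_i\le\gamma^{-n}\prod_i(1+\gamma D_i).$$
On that event, the determinant thus has $L^2(\mathbb Q_\omega)$ norm at most $N^CJ$. The Cauchy–Schwarz inequality in (12) proves (i).

**Third step: the density of $\mathfrak m$.** Integrate out $\zeta$. The directions in the range of $Q$ cost a factor $N^C$. In the other directions, $\zeta$ is within $N^{-19}$ of $\xi$. With respect to $\mathbb P(d\mathbf v)\,du\,d(\theta,\xi)$, the resulting density is at most
$$N^CJ\,(2\pi\alpha^2)^{-N/2}(2\pi\beta^2)^{-d/2}\exp\Big(-\frac{|u-m\mathbf v|^2}{2\alpha^2}-\frac{|(I-Q)\xi|^2}{2\beta^2}\Big).$$
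Let $x'=\langle\xi,\mathbf o\rangle/\beta=x+O(N^{-19})$. By (8),
$$\mathbf g=\frac{u-m\mathbf v}\alpha-a\bar r,\qquad\mathbf h=\frac{(I-Q)\xi}\beta+(x'+a')\mathbf o.\tag{13}$$
Since $x+a'=a$ and $a(a-x)=s$, it follows that
$$|\mathbf g|^2+|\mathbf h|^2=\frac{|u-m\mathbf v|^2}{\alpha^2}+\frac{|(I-Q)\xi|^2}{\beta^2}+2s+o(1).$$
Stirling's formula gives $s!\exp(s)\le N^Cs^s=N^C(\gamma Nk)^s$. The density is therefore at most
$$N^C\Big[\varphi(\mathbf g)\prod_i\frac{1+\gamma D_i}\alpha\Big]\Big[\varphi(\mathbf h)\frac{(Nk)^s}{\beta^d}\Big].\tag{14}$$

**Final step: freezing the parameters.** Cut the range of $(m,\nu,\alpha,\beta,\gamma,k)$ into at most $N^C$ cubes of side $N^{-20}$. Replacing the parameters by the center of their cube moves $\mathbf g$ and $\mathbf h$ by $O(N^{-18})$, and changes (14) by a bounded factor.

With frozen parameters, (8) defines bijections $u\mapsto\mathbf g$ from $\mathbb R^N$ to $\mathbb R^N$ and $(\theta,\xi)\mapsto\mathbf h$ from $\Gamma$ to $\mathbb R^d$. Their Jacobians are exactly the factors next to $\varphi$ in (14).

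Hence $\mathfrak m$ has mass at most $N^C$. Likewise, $\mathfrak m(\Delta>\epsilon)$ is at most $N^C$ times the probability that $\Delta>\epsilon/2$ when $\mathbf g,\mathbf h$ are independent standard Gaussian vectors, independent of $\mathbf v$. That probability is exponentially small, by the law of large numbers and the inequalities of McDiarmid and Bernstein. ∎

### A.4 Proof of Proposition 3

From (7), (8) and (13),
$$\gamma k=\frac sN,\qquad\langle r,\mathbf g\rangle=-Nk\alpha,\qquad\langle r,\mathbf v\rangle=N(\nu-km)+o(1),\qquad\langle\mathbf h,\theta\rangle=\gamma\beta+o(1).\tag{15}$$
Put $z_j=\nu\sqrt N\mathbf e_j+\tau\mathbf h_j$ and $\Lambda_N=\lambda/\sqrt N$. Solving (8) coordinatewise gives
$$\xi_j=\sqrt N\,\mathrm{clip}_{\Lambda_N}(z_j),\qquad k\sqrt N\theta_j=z_j-\mathrm{clip}_{\Lambda_N}(z_j),\qquad M=\{j:|z_j|>\Lambda_N\}.\tag{16}$$
Since $\Delta\to0$, the entries of $\mathbf v,\mathbf g,\mathbf h$ are uniformly square integrable under their empirical laws.

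**First step: compactness.** Suppose that $n=|\theta|\to\infty$ along a subsequence. For every $T>0$,
$$|\langle\mathbf h,\theta\rangle|\le T\|\theta\|_1+n\,|\mathbf h\mathbf 1_{|\mathbf h_j|>T}|.$$
So (15) gives $\gamma\beta=o(n\sqrt N)$, and $u$ is within $o(n\sqrt N)$ of $m\mathbf v+\alpha\mathbf g$. As $\mathbb E(mV+\alpha Z)_-\ge cn$, we obtain
$$\sum_i\ell(u_i)\ge\sum_i(u_i)_-\ge cnN,$$
which contradicts regularity. Thus $|\theta|$ is bounded.

By (15), $\gamma\beta\le C\sqrt N$, and so $|u|\le C\sqrt N$. At least half of the $u_i$ are then bounded, which gives $\tau\ge c$ and $\gamma\le C$. The second and third relations in (15) bound $k$ and $\nu$.

**Second step: the limit.** Take a subsequence along which the parameters converge. By (16), $s/N\to\delta\mathbb P(\mathsf S)>0$, so the limits of $\gamma$ and $k$ are positive.

The residual $r_i$ is a bounded Lipschitz function of $(\mathbf v_i,\mathbf g_i)$. Hence (15) yields the last four equations of (4).

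The Gram matrix of $(\mathbf e,\mathbf h/\sqrt N,\xi/N)$ converges to that of $(\mathsf e,\mathsf h,\mathsf z)$. Indeed, $|\mathbf e|=\|\mathsf e\|$, $\mathbf h\perp\mathbf e$ and $|\mathbf h|^2/N\to\delta$. The remaining entries involve the bounded function $\mathrm{clip}$ and converge by uniform integrability. Since $k\theta=\nu\mathbf e+\tau\mathbf h/\sqrt N-\xi/N$, the first two equations of (4) follow.

The limit thus solves (4), and uniqueness gives convergence of the whole sequence. Lemma 1 and Proposition 2 provide at least one sequence of regular states with $\Delta\to0$. This proves the existence claim of Proposition 1.

It remains to treat the restrictions to $M$. If $\rho>0$, then $\nu$ has a nonzero limit, and
$$|\sqrt N\mathbf e_j|\le(\Lambda_N+\tau|\mathbf h_j|)/|\nu|\qquad\text{for }j\notin M.$$
All inner products taken over $j\notin M$ therefore converge by uniform integrability. Subtracting them from the full inner products finishes the proof. ∎

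### A.5 Proof of Proposition 4

We use the approximate kinematic formula [2, Theorem I]. Let $\mathcal C$ be a convex cone in an $n$-dimensional Euclidean space. Its statistical dimension is $\mathrm{sd}(\mathcal C)=\mathbb E|\Pi_{\mathcal C}z|^2$, with $z$ standard Gaussian. Let $\mathcal W$ be a uniformly random subspace of given dimension, and let $\eta\in(0,1)$. Then
$$\begin{aligned}\dim\mathcal W+\mathrm{sd}(\mathcal C)\le n-\sqrt{8n\log(4/\eta)}&\ \Longrightarrow\ \mathbb P(\mathcal W\cap\mathcal C\ne\{0\})\le\eta,\\ \dim\mathcal W+\mathrm{sd}(\mathcal C)\ge n+\sqrt{8n\log(4/\eta)}&\ \Longrightarrow\ \mathbb P(\mathcal W\cap\mathcal C\ne\{0\})\ge1-\eta.\end{aligned}$$

**First step: the span of the selected columns.** By (13), $|\mathbf h'-\mathbf h|\to0$. Let $T_N$ be spanned by $\mathbf e_M$, $\theta$ and $\mathbf h'_M/\sqrt N$, omitting $\mathbf e_M$ if $\rho=0$. By Propositions 1 and 3, these vectors form a basis for $N$ large, of size $q=\dim\mathcal T$. Let $\mathbf F\in\mathbb R^{N\times q}$ be the image of this basis under $A$.

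If $w$ is supported on $M$ and orthogonal to $T_N$, then (9) gives $Aw=(I-\bar r\bar r^\top)Gw$. Such a $w$ is also orthogonal to $(I-Q)T_N$. Hence
$$\mathrm{Im}(A_M)=\mathrm{Im}(\mathbf F)+\mathcal W,$$
where $\mathcal W$ is a uniformly random subspace of $r^\perp$, of dimension $s-q$ and independent of $\mathbf F$.

For $w\in\mathcal T$, set
$$F_w^0=\langle w,\mathsf e\rangle V+\langle w,\mathsf o\rangle Z+\langle w,\mathsf h\rangle\bar R+\mathcal G(w).$$
Here $\mathcal G$ is an independent centered Gaussian linear form with variance $\|w\|^2-\langle w,\mathsf e\rangle^2-\langle w,\mathsf o\rangle^2$. We identify $w$ with its coordinates in the basis of $\mathcal T$ that corresponds to the basis of $T_N$.

By Proposition 3, the empirical law of the rows of $(r,\mathbf F)$ converges in probability to the law of $(R,F^0)$, in the quadratic Wasserstein distance. This distance is a $C/\sqrt N$-Lipschitz function of $G$. It therefore exceeds any fixed $\epsilon$ with exponentially small probability.

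Consequently, it suffices to treat a deterministic sequence $(r,\mathbf F)$ whose empirical law converges to that of $(R,F^0)$.

**Second step: reduction to a cone.** Since $R$ is bounded, $F_w^0$ is unbounded below for every $w\ne0$. By compactness,
$$\mathbb E(F_w^0)_-^2\ge c\|w\|^2.\tag{17}$$
So $\mathrm{Im}(\mathbf F)\cap\mathbb R_+^N=\{0\}$ for $N$ large. Since $\kappa<1$, we also have $\mathcal W\cap\mathrm{Im}(\mathbf F)=\{0\}$ almost surely. Condition (2) therefore fails if and only if $\mathcal W$ meets
$$\mathcal C=(\mathbb R_+^N+\mathrm{Im}(\mathbf F))\cap r^\perp$$
outside the origin.

**Final step: the statistical dimension.** For $z$ standard Gaussian in $\mathbb R^N$, we have $\mathrm{sd}(\mathcal C)=N-\mathbb E\,\mathrm{dist}^2(z,\mathcal C)$. The squared distance is the value of a feasible quadratic program with linear constraints. Dualizing the constraint of orthogonality to $r$ gives
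$$\frac{\mathrm{dist}^2(z,\mathcal C)}N=\sup_\mu\psi_N(\mu),\qquad\psi_N(\mu)=\frac1N\min_w\Big\{|(\mu r-z-\mathbf Fw)_+|^2-\mu^2|r|^2+2\mu\langle r,z\rangle\Big\}.$$
The function $\psi_N$ is concave.

For fixed $\mu$, the normalized objective is convex in $w$ and converges pointwise in probability. Its limit is coercive by (17), so the minima converge. Since $(R,F_w^0+Z')$ has the law of $(R,F_w)$, we obtain
$$\psi_N(\mu)\to\psi(\mu):=\min_w\mathbb E(\mu R-F_w)_+^2-\mu^2\tau^2.$$

Next, $\psi(\mu)\to-\infty$ as $|\mu|\to\infty$. For $\mu<0$, take $w=0$. For $\mu>0$, take $w=\epsilon\mu\Theta$. We have $F_\Theta^0=U$ by (10), and $\mathbb E(R-\epsilon U)^2<\tau^2$ for small $\epsilon$ by (11).

By concavity, $\sup\psi_N\to h_{\rm PS}$ in probability. The bound $\mathrm{dist}^2(z,\mathcal C)\le|z|^2$ gives convergence of the means. Thus
$$\frac{\dim\mathcal W+\mathrm{sd}(\mathcal C)-(N-1)}N\to\kappa-h_{\rm PS}.$$
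Apply the kinematic formula in $r^\perp$ with $\eta=\exp(-cN)$ and $c$ small. ∎

### A.6 Proof of Theorem 2

We first record two bounds on (5). Taking $\mu=0$ gives
$$h_{\rm PS}\ge\min_w\mathbb E(F_w)_-^2.\tag{18}$$
Next, suppose that $F_w=F+a\bar R$ with $a\ge\mathbb E[F_-\bar R]$. Then
$$h_{\rm PS}\le\mathbb EF_-^2-(\mathbb E[F_-\bar R])^2.\tag{19}$$
Indeed, $T=F_--\mathbb E[F_-\bar R]\bar R$ satisfies $T\ge-F_w$ and $\mathbb E[TR]=0$. Hence
$$\mathbb E(\mu R-F_w)_+^2\le\mathbb E(\mu R+T)^2=\mu^2\tau^2+\mathbb ET^2$$
for every $\mu$.

For a sparse signal, $\mathsf S=\{|H|>t\}$ with $t=\Lambda/\tau$. We have $\nu=km$, so $\mathbb E[RV]=0$. Every $w\in\mathcal T$ can be written $w_0\mathsf e+w'$ with $w'\in\mathrm{span}(\mathsf o,\mathsf h_{\mathsf S})$, and then
$$F_w=w_0V+\langle w',\mathsf h_{\mathsf S}\rangle\bar R+\sqrt{1+\|w'\|^2}\,\mathcal Z.\tag{20}$$
Here $\mathcal Z$ is a standard Gaussian linear combination of $Z$ and $Z'$. Put $p=\|\mathsf h_{\mathsf S}\|$, so that $p^2=\kappa\,\mathbb E[H^2\mid\mathsf S]>\kappa$.

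Let $t_0$ attain $h_0=h_{\rm MLE}(\rho)$, and assume $p^2>h_0$. For $x\ge0$, choose $w'=x\mathsf h_{\mathsf S}/p$ and $w_0=t_0\sqrt{1+x^2}$. Then $F_w=F+xp\bar R$, with $\mathbb EF_-^2=(1+x^2)h_0$.

The quantity $\mathbb E[F_-\bar R]$ is continuous in $x$, positive at $x=0$, and at most $\sqrt{(1+x^2)h_0}$. It therefore equals $xp$ for some $x>0$. At this point, (19) gives
$$h_{\rm PS}\le h_0-x^2(p^2-h_0)<h_0.\qquad∎$$

### A.7 Proof of Theorem 3

We keep the notation of Section A.6. Constants now depend on $\rho$ but not on $(\delta,\Lambda)$. By Theorem 1, it suffices to compare $\kappa$ and $h_{\rm PS}$ along an arbitrary sequence $(\delta,\Lambda)$ with $\delta\to\infty$. Passing to a subsequence, we may assume that $\kappa\to0$ or that $\kappa$ is bounded below.

Since $\kappa=\delta\,\mathbb P(|H|>t)<1$, we have $t\to\infty$. Let $\chi=\langle\mathsf o,\mathsf h\rangle=\gamma\tau/\alpha$. Mills' ratio and (4) give
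$$t^2\sim2\log\frac\delta\kappa,\qquad p^2\sim\kappa t^2,\qquad k^2\alpha^2=\delta\tau^2\,\mathbb E(|H|-t)_+^2\sim\frac{2\kappa\tau^2}{t^2},\qquad\chi^2\sim\frac{\kappa t^2}2.\tag{21}$$

**First step: the parameters when $\kappa$ is small.** Let $n=\sqrt{m^2+\alpha^2}$ and $W=(mV+\alpha Z)/n$. The density of $W$ is at least $c$ on $[-1,0]$. Convexity of $\ell$ gives $\ell(U)+RU\le\log2$, so (11) yields
$$\log2\ge\mathbb EU_-\ge cn-\gamma.$$

Suppose $\gamma\ge1$. Then $n\le C\gamma$, so the event $\{-\gamma/2\le nW\le0\}$ has probability at least $c$. On this event $0\le U\le\gamma R$, which implies $R\le1/2$ and $\gamma R\ge\sigma(-1)$. By (10), $\kappa\ge c_\rho$ for some $c_\rho\in(0,1)$.

Hence $\kappa<c_\rho$ implies $\gamma<1$ and $n\le C$, and then $\tau\ge c$ and $k\ge c$.

If $\kappa\to0$, it follows from (4) and (21) that $\gamma\to0$ and $\alpha\le C/\sqrt L$. Moreover,
$$|\log R-\log\sigma(-mV)|\le\alpha|Z|+\gamma.\tag{22}$$
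For $\rho>0$, the function $m\mapsto\mathbb E[V\sigma(-mV)]$ is strictly decreasing and vanishes at $\rho$. Since $\mathbb E[RV]=0$, we get $m\to\rho$. For every $\rho\ge0$,
$$\tau^2\to\tau_\rho^2:=\mathbb E\sigma(-\rho V)^2=\mathbb E\sigma'(\rho Z).$$

**Second step: a tail estimate.** Assume $\kappa\to0$, and let $x\to\infty$ with $x\le C\log L$. We claim that, uniformly over standard Gaussian combinations $\mathcal Z$ of $Z$ and $Z'$,
$$-\log\ \inf_{w_0}\mathbb E(w_0V+x\bar R+\mathcal Z)_-^2\sim I(x):=\begin{cases}x^2/2&\text{if }\rho=0,\\x\log x/(4\rho\tau_\rho)&\text{if }\rho>0.\end{cases}\tag{23}$$
On $\{|Z|\le2x\}$, (22) gives $x\bar R=(1+o(1))\,x\sigma(-mV)/\tau_\rho$ uniformly.

The complementary event is negligible. It has probability at most $2\exp(-2x^2)$, and our lower bounds come from events of much larger probability on which the integrand is at least one. For the upper bounds we use $|w_0|\le x$, and it then contributes at most $Cx^2\exp(-x^2)$.

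We may thus replace $x\bar R$ by $x'\sigma(-mV)$ with $x'\sim x/\tau_\rho$. If $\rho=0$, (23) is now the Gaussian tail estimate. For $\rho>0$, set
$$y^2=\frac{x'\log x'}{2\rho}\sim2I(x),\qquad f(v)=w_0v+x'\sigma(-mv),$$
and recall that $\mathcal Z$ is independent of $V$.

*Upper bound on the infimum.* Take $w_0=x'/y$ and fix $\eta>0$. For $-(1-\eta)y\le v\le0$, we have $f(v)\ge c_\eta x'\ge y$ eventually. For $v\ge0$,
$$f(v)\ge w_0v+\tfrac{x'}2\exp(-mv)\ge\frac{w_0}m\log\frac{my}2\sim y.$$
The integrand therefore vanishes unless $V$ or $\mathcal Z$ is below $-(1-\eta)y$. The density of $V$ is at most $2\varphi$, so the expectation is at most $y^C\exp(-(1-\eta)^2y^2/2)$.

*Lower bound on the infimum.* Suppose first that $|w_0|\ge x'/y$. The integrand is at least one when $\mathcal Z\le-1$, $|V|\in[y,y+1]$, and $V$ has the sign opposite to $w_0$. This event has probability at least $\exp(-y^2/2-Cy)$.

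Suppose now that $|w_0|\le x'/y$, and let $v_0=(\log y)/m$. On $[v_0,v_0+1]$,
$$f\le\frac{x'}y(v_0+2)\sim y.$$
The variable $V$ falls in this interval with probability at least $\exp(-C\log^2y)$. Independently, $\mathcal Z\le-x'(v_0+2)/y-1$ with probability $\exp(-(1+o(1))y^2/2)$. This proves (23).

**Third step: conclusion when $\kappa\to0$.** Let $p_\star=\sqrt{2\kappa_\star L}$. The definition of $\kappa_\star$ gives $I(p_\star)\sim\log L$ and $\kappa_\star=L^{-1+o(1)}$. The map $\kappa\mapsto\kappa\log(\delta/\kappa)$ is increasing on $(0,1)$ for large $\delta$.

If $\kappa\le(1-\epsilon)\kappa_\star$, then (21) gives $p\le(1-\epsilon/3)p_\star$ eventually. In (20), $\langle w',\mathsf h_{\mathsf S}\rangle\le p\sqrt{1+\|w'\|^2}$. Since $\bar R>0$, (18) and (23) give
$$h_{\rm PS}\ge L^{-1+\epsilon/4}>\kappa.$$

If $\kappa\ge(1+\epsilon)\kappa_\star$, then $p\ge(1+\epsilon/3)p_\star$ eventually. Take $w'=K\mathsf h_{\mathsf S}/p$, with a constant $K$ so large that
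$$\frac{Kp-1}{\sqrt{1+K^2}}\ge(1+\epsilon/4)p_\star$$
eventually. Write $F_w=F+\bar R$. By (23), a suitable $w_0$ gives $\mathbb EF_-^2\le L^{-1-\epsilon/5}$. In particular $\mathbb E[F_-\bar R]\le1$, so (19) yields $h_{\rm PS}<\kappa$.

**Fourth step: conclusion when $\kappa$ is bounded below.** We show that $h_{\rm PS}\to0$. By (21), $\chi\to\infty$.

The residual $R$ is a nonincreasing $1/\gamma$-Lipschitz function of $mV+\alpha Z$. Hence $\bar R$ is $1/\chi$-Lipschitz in $Z$. For $\rho>0$, integration by parts in $V$ turns $\mathbb E[RV]=0$ into
$$mk=\rho\,\mathbb E[R\sigma(-\rho V)]\in(0,\rho\tau].$$
So $\bar R$ is nonincreasing and $\rho/\kappa$-Lipschitz in $V$.

Since $\mathbb E\bar R^2=1$, a subsequence of $\bar R$ converges, locally uniformly and in $L^2$, to a function $\bar f(V)$. This function is nonnegative and nonincreasing, with $\mathbb E\bar f(V)^2=1$ and $\mathbb E[V\bar f(V)]=0$. If $\rho>0$, it follows that $\bar f(v_1)>0$ for some $v_1>0$. If $\rho=0$, the limit is the constant $1$.

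Take $w=w_0\mathsf e+\mathsf o$ with $w_0>0$. Then $F_w=F+\bar R$, where
$$F=w_0V+(\chi-1)\bar R+Z+Z'.$$
On $\{V\le v_1\}$, or everywhere if $\rho=0$, we have $F\to\infty$. Dominated convergence gives
$$\limsup\mathbb EF_-^2\le\mathbb E(w_0v_1+Z+Z')_-^2,$$
and the limit is zero if $\rho=0$. The right side is arbitrarily small for large $w_0$. By (19), $h_{\rm PS}\to0$.

**Final step: the range of $\kappa$.** Fix $\delta\ge1$. Theorem 1 applies to every sequence with $\lambda/\sqrt N\to\Lambda$, so a diagonal argument shows that $\kappa$ is continuous in $\Lambda$.

As $\tau\le1$, we have $\kappa\le\delta\,\mathbb P(|H|>\Lambda)$, which tends to zero as $\Lambda\to\infty$. By the first step, $\kappa<c_\rho$ forces $\kappa\ge\delta\,\mathbb P(|H|>\Lambda/c)$, which is impossible for small $\Lambda$. Hence $\kappa$ takes every value in $(0,c_\rho)$. ∎
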